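# ON THE POWER OF SPLITTING IN OUTER APPROXIMATION METHODS FOR CONCAVE MINIMIZATION

Claude

*Autonomous unpublished manuscript*

## 1. INTRODUCTION

A concave function attains its minimum over a polytope at a vertex. The classical methods of global optimization use this fact to obtain lower bounds for the problem

(P) Minimize $f(x)$ over $x\in D$, where $f:R^n\to R$ is concave and $D$ is a compact convex set.

An *outer approximation* method keeps a single polytope containing $D$, shrinks it by cuts, and updates the list of its vertices. A *splitting* method divides $D$ into pieces and encloses each piece in a simplex. The first suffers from the growth of the vertex list, the second from the growth of the number of pieces.

In the last section of [12], Tuy suggested that a combination of the two should escape part of both difficulties. Such combinations have since been developed (see [8]). His general scheme, however, allows *any* cut valid for $D$. One may therefore ask whether splitting adds anything. Is the growth of the vertex list merely the result of badly chosen cuts?

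We shall show that the answer depends on the dimension.

1) *In high dimension one split can save an exponential factor over every choice of cuts.* For infinitely many $n$ there is a problem with $2n+2$ linear constraints and a piecewise linear objective which, after one split, is solved by two polytopes with $2n$ vertices each. Yet every single polytope that solves it, even to a certain inverse polynomial tolerance, has $2^{\Omega(n)}$ vertices or $2^{\Omega(n)}$ facets (Theorem 3.1).

2) *The combination can be exponentially better than both its ingredients.* On a related problem, three polytopes with $O(n^2)$ vertices suffice, whereas pure outer approximation and pure splitting into simplices both have exponential size (Theorem 4.1). This confirms Tuy's suggestion.

3) *In fixed dimension splitting saves at most a polylogarithmic factor.* For a normalized Lipschitz problem with tolerance $\varepsilon$, some sequence of cuts creates no more vertices than any combined method, up to a power of $\log(1/\varepsilon)$ (Theorem 5.1). Here degenerate vertices are counted with multiplicity, and any vertex may be cut off.

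The lower bounds apply to methods which list the vertices and facets of their polytopes. The instances in 1) and 2) come from a probabilistic construction. Statement 3) concerns the existence of the cuts, not the time needed to find them.

Among earlier results, Bremner [5] proved that incremental vertex enumeration can create superpolynomially many intermediate vertices, whatever the order in which the *given* constraints are inserted. Basu, Conforti, Di Summa and Jiang [4] separated branch-and-cut from its two ingredients in mixed-integer optimization, for *prescribed* families of cuts. Our lower bounds place no restriction on the cuts. They also differ from the familiar exponential bounds for approximating a ball, which hold for vertices alone and so apply to splitting too. In our instances either the vertices or the facets can be made few, but not both. The closest statement of this type is the inequality $\log V\cdot\log F\ge cn$ of Figiel, Lindenstrauss and Milman [7], for centrally symmetric polytopes with $V$ vertices and $F$ facets. It requires symmetry and yields only $2^{\Omega(\sqrt n)}$.

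In fixed dimension, the worst-case number of faces needed to approximate a convex body was determined in [1], following [2]. Vernicos and Walsh [14] found the growth exponent of the number of flags for an individual body. Theorem 5.1 treats an arbitrary pair of nested bodies and controls all the intermediate polytopes.

Section 2 defines the measure of size and gives an explicit example. Sections 3, 4 and 5 prove the three results above.

## 2. CERTIFICATES AND THEIR SIZE

Let $f^*$ be the optimal value of (P), and put
$$C_\varepsilon=\{x: f(x)\ge f^*-\varepsilon\}.$$
An *$\varepsilon$-certificate* is a finite family of $n$-dimensional polytopes which cover $D$ and are contained in $C_\varepsilon$. The last condition can be checked at the vertices.

When the lower bound of an outer approximation method reaches $f^*-\varepsilon$, its current polytope is a certificate with one member. Each facet of this polytope is an initial constraint or a cut. Inner approximation methods [8] also end with one polytope between $D$ and $C_\varepsilon$. Cone splitting with one bounding hyperplane per cone produces a certificate made of simplices. A combined method produces a general certificate.

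A *basis* of a polytope $S$ is a set of $n$ facet hyperplanes whose intersection is a single point of $S$. The *size* of $S$ is the number of its bases, and the size of a certificate is the sum of the sizes of its members. For a simple polytope the size is the number of vertices. Every flag of faces is obtained by intersecting $S$ successively with the hyperplanes of an ordered basis. Hence barycentric subdivision divides a polytope of size $\tau$ into at most $n!\,\tau$ simplices.

The effect of one split is already visible on the cube. Let $n$ be divisible by 8. For $I\subset\{1,\dots,n\}$ with $|I|=n/2$, let $m_I(x)$ be the mean of the coordinates $x_i$, $i\in I$. Take
$$D=[0,1]^n,\qquad f(x)=\min_I\ \min\{m_I(x),\,1-m_I(x)\}.$$
Then $f^*=0$. The simplex $\{x\ge0,\ \sum x_i\le n/2\}$ and its reflection in the centre of the cube form a 0-certificate.

**PROPOSITION 2.1.** *In this example, if a polytope $S$ with $D\subset S\subset C_0$ has $V$ vertices and $F$ facets, then $\log_2V\cdot\log_{3/2}F\ge n/8$.*

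*Proof.* Call an index $i$ *long* if $S$ contains a point $v\ge0$ with $v_i\ge n/(8\log_2V)$.

Suppose that some $n/4$ indices are not long. A random half $J$ of them contains a given set of more than $\log_2V$ indices with probability less than $1/V$. So we can choose $J$ such that every vertex supported in $J$ has at most $\log_2V$ nonzero coordinates. Write the indicator vector of $J$ as a convex combination of vertices with positive weights. Each vertex $v$ used satisfies $m_I(v)=0$ for all $I$ disjoint from $J$. Hence it vanishes outside $J$, and then the inequalities $m_I\ge0$ give $v\ge0$. One of these vertices has coordinate sum at least $n/8$. Thus $J$ contains a long index, a contradiction.

At least $3n/4$ indices are therefore long. By the same random choice, there is a set $I$ of $n/2$ long indices such that every facet normal supported in $I$ has at most $\log_{3/2}F$ nonzero coordinates. Since $m_I\le1$ on $S$, the face $\{x_i=1,\ i\in I\}$ of the cube lies in a facet of $S$, say with inequality $\langle a,x\rangle\le b$. Necessarily $a\ge0$, $a$ is supported in $I$, and $b=\sum a_i>0$. So $a_i\ge b/\log_{3/2}F$ for some long index $i$. For the corresponding point $v$ we have $b\ge a_iv_i$, which is the assertion. □

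## 3. ONE SPLIT AGAINST ALL OUTER APPROXIMATIONS

We now obtain a fully exponential bound which survives a positive tolerance. We write $|\cdot|$ for the Euclidean norm, $B$ for its unit ball, $\|\cdot\|_C$ for the gauge of $C$, and $C^\circ$ for the polar of $C$.

**THEOREM 3.1.** *For every sufficiently large $n$ divisible by 640 there are polytopes $n^{-82}B\subset D\subset C\subset n^{10}B$ in $R^n$ with the following properties.*

*(a) $D$ has at most $2n+2$ facets, $C$ has at most $4n$ vertices, and $D$ meets the boundary of $C$.*

*(b) A hyperplane splits $D$ into two parts, contained respectively in simple polytopes $T_+,T_-\subset C$, each with $n+2$ facets and $2n$ vertices.*

*(c) Every polytope $S$ with $D\subset S\subset(1+n^{-46})C$ has at least $2^{n/1280}$ vertices or at least $2^{n/640}$ facets.*

For $f=-\|\cdot\|_C$ we have $f^*=-1$ and $C_\varepsilon=(1+\varepsilon)C$. Thus (b) gives a 0-certificate of size $4n$, while (c) applies to every outer approximation with tolerance $n^{-46}$.

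The idea is as follows. At one end of $D$, a polytope with few vertices will have to be thick in more than half of the directions of a certain subspace. At the other end, by polarity, a polytope with few facets will have to be thin in more than half of them. Two convex sets can meet these requirements, but one cannot.

We need two lemmas. Put
$$n=40r,\qquad w=r/16,\qquad \rho=n^{-16}.$$
A *half* is a set $J\subset\{1,\dots,n\}$ with $20r$ elements, and $R^J$ is the space of vectors supported in $J$. Given an $r\times n$ matrix $G$ with columns $g_j$, let
$$U_J=\{p\in R^J: Gp=0\}.$$
Call $J$ *full* if $\operatorname{co}\{g_j:j\in J\}\supset\frac12B$.

A square matrix $A$ with columns indexed by $J$ is *sparse* if its entries are multiples of $\rho$ in $[0,2]$ and each row has at most $w$ nonzero entries. For each such $A$, fix a subspace $H(A)\subset R^J$ spanned by right singular vectors belonging to its $r/2$ smallest singular values.

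Part (iii) of the first lemma is an approximate form of the counting argument behind matrix rigidity [13] and the outer dimension of Paturi and Pudlák [11].

**LEMMA 3.1.** *For large $n$ there is a matrix $G$ such that:*

*(i) $|g_j|\le n$ for all $j$;*

*(ii) the proportion of halves which are full is at least $1/2$;*

*(iii) for every half $J$ and every sparse $A$ there are unit vectors $h\in H(A)$ and $u\in U_J$ with $\langle h,u\rangle>\sqrt\rho$.*

*Proof.* Take independent standard Gaussian entries. We show that each property holds with probability tending to 1. For (i) this is clear.

If $J$ is not full, some $r$ of its points $g_j$ span a hyperplane $\langle\xi,x\rangle=b$, with $|\xi|=1$ and $b<1/2$, such that the other $19r$ points satisfy $\langle\xi,g_j\rangle\le b$. Given the hyperplane, each does so with probability less than $3/4$. So $J$ fails to be full with probability at most
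$$2\binom{20r}{r}(3/4)^{19r}\le 2\cdot4^{-r},$$
and (ii) follows from Markov's inequality.

For (iii), fix $J$ and $A$. The space $U_J$ is distributed as the span of $19r$ independent uniform unit vectors of $R^J$. The projection of one such vector on $H(A)$ has density at most $(n/2\pi)^{r/4}$. It therefore has length at most $\sqrt\rho$ with probability at most $(n\rho)^{r/4}$. Hence (iii) fails for this pair with probability at most $(n\rho)^{19r^2/4}$. The number of pairs is at most
$$2^n\big(2^{20r}(3/\rho)^w\big)^{20r}\le c^{\,r^2}\rho^{-5r^2/4},$$
with an absolute constant $c$. The product of these bounds is $(c\,n^{19/4}\rho^{7/2})^{r^2}$, which tends to 0. □

Write the points of $R^{n-1}$ as $x=(y,z)$, with $z\in R^r$.

**LEMMA 3.2.** *For large $n$ there is a simplex $\Delta\subset R^{n-1}$, with $n^{-3}B\subset\Delta\subset n^3B$, whose section $\Delta_0=\Delta\cap\{z=0\}$ has the following property. If a polytope $P$ has fewer than $2^w$ vertices and*
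$$\Delta_0\subset P\subset(1+\rho^2)\Delta,\tag{1}$$
*then the projection of $P$ on the $z$-space contains a ball with centre 0, radius $\rho$ and dimension greater than $r/2$.*

*Proof.* Take $G$ from Lemma 3.1 and let $\Sigma=\{p\ge0:\sum p_i=1\}\subset R^n$.

*a) The simplex.* If $J$ is full, then $-\sum_{j\in J}g_j$ is a nonnegative combination of the $g_j$, $j\in J$, with total weight $2n^2$. Normalizing the resulting linear dependence gives a point $p^J\in\Sigma\cap U_J$ whose coordinates in $J$ are at least $1/(3n^2)$. In the same way there is $p^0\in\Sigma$ with $Gp^0=0$ and all coordinates at least $1/(3n^2)$.

On the hyperplane $\sum p_i=1$ take as coordinates $z=Gp$ and the orthogonal projection $y$ of $p-p^0$ on $\{p:Gp=0,\ \sum p_i=0\}$. Since $G(\Sigma-p^0)\supset\frac12B$, these are affine coordinates, and $|p-p^0|\le|y|+4|z|$. Let $\Delta$ be $\Sigma$ in these coordinates. This estimate and (i) give $n^{-3}B\subset\Delta\subset n^3B$.

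We now work in the coordinates $p$. By (1), $P$ contains $\Sigma\cap\ker G$, and all coordinates of its points lie in $[-\rho^2,2]$.

Suppose the conclusion is false, and put $Z=G(P)\cap(-G(P))$. By John's theorem there is a centred ellipsoid $E$, possibly degenerate, with $E\subset Z\subset\sqrt r\,E$. At most $r/2$ of its semiaxes have length $\rho$ or more. So there is a subspace $W\subset R^r$ of dimension $r/2$ such that
$$|\langle\xi,z\rangle|\le\sqrt r\,\rho\,|\xi|\qquad(\xi\in W,\ z\in Z).\tag{2}$$

*b) Decomposition into sparse vectors.* The *heavy set* of a vertex $v$ of $P$ is $\{i:v_i>\rho\}$. A random half contains a given set of more than $w$ indices with probability at most $2^{-w-1}$. By (ii), we can fix a full half $J$ containing no heavy set of more than $w$ indices.

Let $p\in\Sigma\cap U_J$, and write $p=\sum_{j=1}^n\lambda_jv^j$ as a convex combination of vertices of $P$. Since $0\in G(P)$ and $Gp=0$, each $\lambda_jGv^j$ belongs to $Z$. For $i\notin J$, the equation $p_i=0$ gives $\lambda_jv^j_i\le\rho^2$.

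If $\lambda_j\ge\rho$, the heavy set of $v^j$ therefore lies in $J$, and so has at most $w$ elements. In this case let $q^j$ be the restriction of $\lambda_jv^j$ to the heavy set. If $\lambda_j<\rho$, let $q^j=0$. In both cases
$$\|\lambda_jv^j-q^j\|_\infty\le2\rho.\tag{3}$$
Let $\mathcal Q\subset R^J$ be the closure of the set of all vectors $q^j$ so obtained, as $p$ varies. Its members have entries in $[0,2]$, at most $w$ of them nonzero.

For $\xi\in W$ put $h=(\langle\xi,g_j\rangle)_{j\in J}$. Since $J$ is full, $|h|\ge|\xi|/2$. These vectors $h$ thus form a subspace of dimension $r/2$. On it, by (2), (3) and (i),
$$|\langle h,q\rangle|=|\langle\xi,Gq\rangle|\le6n^2\rho\,|h|\qquad(q\in\mathcal Q).\tag{4}$$

*c) The contradiction.* Choose in $\mathcal Q$ a basis of its linear span which has maximal volume. By Cramer's rule, every $q\in\mathcal Q$ has coefficients in $[-1,1]$ in this basis. Let $A_0$ be the square matrix whose rows are the basis vectors, completed by zero rows. Then $|\langle h,q\rangle|\le n|A_0h|$ for all $h\in R^J$ and $q\in\mathcal Q$.

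Round the entries of $A_0$ down to multiples of $\rho$. This gives a sparse matrix $A$ with $\|A-A_0\|\le n\rho$. By (4), $|Ah|\le n^3\rho|h|$ on a subspace of dimension $r/2$. By the minimax principle the same inequality holds on $H(A)$.

For a unit vector $h\in H(A)$ we now obtain successively
$$|A_0h|\le2n^3\rho,\qquad|\langle h,q\rangle|\le2n^4\rho\ \ (q\in\mathcal Q),\qquad|\langle h,p\rangle|\le3n^5\rho\ \ (p\in\Sigma\cap U_J),$$
the last by (3). If $u\in U_J$ is a unit vector, then $p^J+u/(3n^2)$ is a nonnegative element of $U_J$ with coordinate sum at most 2. Consequently $|\langle h,u\rangle|\le27n^7\rho\le\sqrt\rho$. This contradicts (iii). □

*Proof of Theorem 3.1.* Let $\Lambda(y,z)=(y,n^{-79}z)$, and put $\Delta'=\Lambda\Delta^\circ$, $K=n^6$, $K'=n^{13}$, $\theta=n^{-46}$. In $R^n=R^{n-1}\times R$ define
$$D=\{(x,t):|t|\le1,\ \ x\in(1+K(1-t))\Delta,\ \ x\in(1+K(1+t))\Delta'\},$$
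$$T_+=\{(x,t):0\le t\le1,\ \ x\in(1+K(1-t))\Delta\},$$
$$T_-=\{(x,t):-1\le t\le0,\ \ x\in(1+K(1+t))\Delta'\},$$
and $C=\operatorname{co}(T_+\cup T_-)$.

The sets $T_\pm$ are truncated simplicial cones, and the point $(0,1)\in D$ lies on the boundary of $C$. So (a) and (b) hold, with the splitting hyperplane $t=0$. Both $\Delta$ and $\Delta^\circ$ lie between $n^{-3}B$ and $n^3B$. This gives the stated bounds on $D$ and $C$. It also shows that
$$\Delta_0\times\{1\}\subset D,\qquad\Delta'\times\{-1\}\subset D.\tag{5}$$

On $C$ we have
$$\|x\|_\Delta\le1+K'(1-t),\qquad\langle a,x\rangle\le1+K'(1+t)\quad(a\in\Delta_0).\tag{6}$$
Indeed, the first inequality holds on $T_+$ by definition, and the second holds on $T_-$ because $\Lambda a=a$. In the two remaining cases the left side is at most $(1+K)n^6\le K'$.

Let $D\subset S\subset(1+\theta)C$, and suppose that $S$ has $V<2^{w/2}$ vertices and fewer than $2^w$ facets. Let $S_+,S_-\subset R^{n-1}$ be its sections at $t=1$ and $t=-1+2\theta$. Put
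$$\alpha=1+\theta(1+K')+2\theta K',$$
so that $\alpha/(1-\theta)\le1+\rho^2$ for large $n$.

By (5) and (6), $\Delta_0\subset S_+\subset\alpha\Delta$. Each vertex of $S_+$ comes from a vertex or an edge of $S$, so there are at most $V^2<2^w$ of them. Thus Lemma 3.2 applies to $S_+$.

By convexity,
$$S_-\supset\theta S_++(1-\theta)\Delta',\tag{7}$$
and both summands contain 0. Put $P=\alpha(\Lambda^{-1}S_-)^\circ$. Its vertices correspond to the facets of $S_-$, so there are fewer than $2^w$ of them. By (7), $P\subset\frac{\alpha}{1-\theta}\Delta$. By (6), for $a\in\Delta_0$ and $x\in S_-$ we have $\langle a,\Lambda^{-1}x\rangle=\langle a,x\rangle\le\alpha$, so that $\Delta_0\subset P$. Thus Lemma 3.2 applies to $P$ as well.

Two subspaces of $R^r$ of dimension greater than $r/2$ have a common unit vector $e$. Hence there are points $x=(y,\rho e)\in S_+$ and $a=(y',\rho e)\in P$, with $|y|,|y'|\le2n^3$. Since $\theta x\in S_-$ by (7),
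$$2n^{46}\ge\alpha/\theta\ge\langle a,\Lambda^{-1}x\rangle=\langle y',y\rangle+n^{79}\rho^2\ge n^{47}-4n^6.$$
This is impossible for large $n$. As $w=n/640$, (c) follows. □

*Remark 3.1.* After the split, one iteration of Algorithm 3 of [12] gives the exact lower bound on each part. For $t\ge0$, start from the simplex obtained by dropping the constraint $t\le1$ from $T_+$. Its apex is the only vertex outside $C$, and $t\le1$ is the only constraint which the apex violates. The other part is treated in the same way.

*Remark 3.2.* The order of the exponent cannot be improved for problems with $O(n)$ linear constraints, since $S=D$ then has $2^{O(n)}$ vertices. We have not tried to optimize the numerical constants.

## 4. THE COMBINED APPROACH AGAINST BOTH PURE METHODS

Each of $T_\pm$ is a union of $n$ simplices, so the preceding problem is easy for pure splitting. One more variable gives a problem which is hard for both pure methods.

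**THEOREM 4.1.** *There is an absolute constant $c$ such that, for every $n$ as in Theorem 3.1, some problem (P) in $R^{n+1}$ with $O(n)$ linear constraints and a piecewise linear objective has the following properties.*

*(a) The diameter of the feasible set and the Lipschitz constant of $f$ are at most $n^c$, and $f^*=-1$.*

*(b) Two hyperplane splits give a 0-certificate consisting of three simple polytopes, of total size $O(n^2)$.*

*(c) Every $n^{-c}$-certificate with one member has at least $2^{n/2560}$ vertices or at least that many facets.*

*(d) Every $n^{-c}$-certificate made of simplices has at least $(4/3)^n/(6(n+1)^2)$ members.*

*Proof.* Take $D,C,T_\pm$ from the preceding proof. Let $\Pi\subset R^n$ be the product of two regular simplices of dimension $n/2$, each with centre 0 and inradius 1. With $\beta=n^{82}$, the sets $D$, $C$ and $\Pi$ lie between $\beta^{-1}B$ and $\beta B$. Now put $K=\beta^2$, $K'=\beta^5$, and define in $R^n\times R$
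$$\hat D=\{(x,s):|s|\le1,\ \ x\in(1+K(1+s))D,\ \ x\in(1+K(1-s))\Pi\},$$
$$\hat T_\pm=\{(x,s):-1\le s\le0,\ \ x\in(1+K(1+s))T_\pm\},$$
$$\hat T_0=\{(x,s):0\le s\le1,\ \ x\in(1+K(1-s))\Pi\}.$$
Let $\hat C$ be the convex hull of the last three sets. The problem is to minimize $f=-\|\cdot\|_{\hat C}$ over $\hat D$.

Property (a) is immediate. The three sets are truncated cones over simple polytopes, with $4n$, $4n$ and $2(n/2+1)^2$ vertices. They contain the three parts obtained by splitting $\hat D$ at $s=0$ and then splitting the lower part at $t=0$. This proves (b).

The sections of $\hat D$ at $s=-1$ and $s=1$ are $D$ and $\Pi$. As in (6), on $\hat C$ we have
$$\|x\|_C\le1+K'(1+s),\qquad\|x\|_\Pi\le1+K'(1-s).\tag{8}$$
Let $\varepsilon=n^{-46}/(1+K')$, and choose $c$ so that also $n^{-c}\le\varepsilon$.

If $\hat D\subset S\subset(1+\varepsilon)\hat C$, then by (8) the section of $S$ at $s=-1$ lies between $D$ and $(1+n^{-46})C$. Taking a section at most squares the number of vertices and does not increase the number of facets. So Theorem 3.1 gives (c).

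For (d), let $l(s)=(1+\varepsilon)(1+K')-K's$. On $(1+\varepsilon)\hat C$ we have $l\ge1$ and $\|x\|_\Pi\le l$. Hence the projective map $(x,s)\mapsto(x/l,1/l)$ sends this set into $\Pi\times[0,1]$, and it sends simplices in this set to simplices.

The set $\hat D$ contains the pyramid with base $\Pi\times\{1\}$ and apex 0. Since $l(1)\le3/2$ and $l(0)\ge3$, the image of this pyramid has volume at least
$$\frac{(2/3)^n\operatorname{vol}\Pi}{3(n+1)}.$$

It is classical that all full-dimensional simplices spanned by vertices of $\Pi$ have the same volume $v=\operatorname{vol}\Pi/\binom n{n/2}$ (see [6], Section 6.2). As a determinant is affine in each vertex, no simplex in $\Pi$ has larger volume. Expanding the determinant along the last coordinate shows that a simplex in $\Pi\times[0,1]$ has volume at most
$$\frac{n+2}{n+1}\,v\le2(n+1)2^{-n}\operatorname{vol}\Pi.$$
Dividing the two volume bounds gives (d). □

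*Remark 4.1.* The splits can be realized by simplicial cones, as in [12]. Divide $R^{n-1}$ into $n$ simplicial cones and multiply them by the four quadrants of the $(t,s)$-plane. The part of $\hat D$ in each of the resulting $4n$ cones lies in one of the three polytopes.

## 5. CASE OF FIXED DIMENSION

In this section $n$ is fixed, and all implied constants depend on $n$ only. Let $Q=[-1,1]^n$, $0<\varepsilon\le1$, and $L=\log_2(2/\varepsilon)$.

**THEOREM 5.1.** *Assume that $D\subset Q$ and $|f(x)-f(y)|\le\|x-y\|_\infty$ for all $x,y$. If (P) has an $\varepsilon$-certificate of size $\tau$, then there are polytopes*
$$2Q=S_1\supset S_2\supset\dots\supset S_k\supset D,\qquad S_k\subset C_\varepsilon,$$
*each obtained from its predecessor by one cut, with $k=O(\tau L^{2n+2})$. The number of distinct bases, and hence of distinct vertices, in the whole sequence is $O(\tau L^{n^2+3n})$.*

The proof uses the regions of Macbeath [10], whose relation to coverings in Hilbert geometry is discussed in [3]. The idea of displacing a boundary according to the volume of these regions comes from [2]. That of keeping the structure sparse at all intermediate stages comes from mesh refinement [9].

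For $\varepsilon\le\gamma\le5$ and $x\in C_\gamma\cap4Q$, put
$$M(x)=M_\gamma(x)=\{v:\ x\pm v\in C_\gamma\cap4Q\}.$$
This is a symmetric convex set which increases with $\gamma$. For $d\in D$ we have $\varepsilon Q\subset M(d)\subset4Q$. The map $M$ is *concave*, that is,
$$(1-\lambda)M(x)+\lambda M(y)\subset M((1-\lambda)x+\lambda y)\qquad(0\le\lambda\le1).$$
If $y-x\in cM(x)$, then concavity, applied with the points $x\mp(y-x)/c$, gives
$$M(y)\subset(1+c)M(x),\qquad\text{and}\qquad M(y)\supset(1-c)M(x)\ \text{ if }c<1.\tag{9}$$

We call $x$ and $y$ *near* if $x-y\in c\,(M(x)\cap M(y))$ with $c=O(1)$. Nearness persists when $\gamma$ increases. By (9), near points have sets $M$ which agree up to a constant factor, and two points near a third are near each other, with a larger constant. We shall compose this relation only a bounded number of times.

The first lemma is a variant of the estimate for polytopal Hilbert geometries in [14].

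**LEMMA 5.1.** *$D$ is a union of $O(\tau L^n)$ classes such that any two points of one class are near, for every $\gamma\ge\varepsilon$.*

*Proof.* Triangulate the members of the certificate, intersect the simplices with $4Q$, and triangulate again. This covers $D$ by $O(\tau)$ simplices in $C_\varepsilon\cap4Q$. Let $T$ be one of them, with vertices $v_i$.

Classify the points of $D\cap T$ first by the index of a largest barycentric coordinate, say $\lambda_0$. For each other coordinate, record either that it is less than $\varepsilon$ or else the interval $(2^{-j-1},2^{-j}]$ containing it. There are $O(L^n)$ classes.

For $d,d'$ in one class, $d'-d=\sum_{i\ne0}(\lambda_i'-\lambda_i)(v_i-v_0)$. If $\lambda_i<\varepsilon$, the $i$-th term lies in $8\varepsilon Q\subset8M(d)$. Otherwise $|\lambda'_i-\lambda_i|\le\lambda_i$, and the term lies in $M(d)$ because $d\pm\lambda_i(v_i-v_0)\in T$. So $d'-d\in8nM(d)$, and the same holds with $d$ and $d'$ exchanged. □

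Next we construct convex neighbourhoods of $D$ whose shallow caps are small in the sense of nearness.

**LEMMA 5.2.** *There is a number $0<\eta\le1/64$ with $1/\eta=O(L)$, and for each $\gamma$ there are symmetric convex sets $A_\gamma(d)$, $d\in D$, such that, with $U_\gamma(t)=\bigcup_{d\in D}(d+tA_\gamma(d))$:*

*(i) $\frac12M_\gamma(d)\subset A_\gamma(d)\subset M_\gamma(d)$, and $U_\gamma(t)$ is convex for $t\ge0$;*

*(ii) if $(1-\eta)\gamma\le\gamma'\le\gamma$, then $(1-\eta)A_\gamma(d)\subset A_{\gamma'}(d)\subset A_\gamma(d)$;*

*(iii) two points of $U_\gamma(\frac14+2\eta)$ whose midpoint is outside $U_\gamma(\frac14)$ are near.*

*Proof.* Let $q=5/4$, let $\ell$ be the least integer with $q^\ell\ge6/\varepsilon$, and put $\eta=1/(64\ell)$. The function $\omega(d)=(\operatorname{vol}M(d))^{1/(2n)}$ is concave by the Brunn–Minkowski inequality, and $\sqrt{2\varepsilon}\le\omega<3$ on $D$. Define
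$$A(d,s)=\frac1{4\ell}\sum_{i=-\ell}^{3\ell-1}\big(M(d)\cap q^isQ\big),\qquad A(d)=A(d,\omega(d)).$$

In $A(d)$, the $2\ell$ terms with $i\ge\ell$ equal $M(d)$. The map $A(d,s)$ is jointly concave and increases with $s$, so $A(d)$ is concave. This proves (i).

Concavity of $f$ and the inequality $f(d)\ge f^*$ give $(1-\eta)M_\gamma(d)\subset M_{\gamma'}(d)\subset M_\gamma(d)$. The same bounds follow for $\omega$, and then for each term of the sum. This proves (ii).

Replacing $\omega(d)$ by $\omega(d)/q$ shifts the sum by one index. A term $M(d)$ is thereby replaced by a term contained in $\frac\varepsilon2Q\subset\frac12M(d)$. Comparing support functions and using $A(d)\subset M(d)$, we get
$$A(d,\omega(d)/q)\subset(1-8\eta)A(d).\tag{10}$$

Now let $x_i\in d_i+(\frac14+2\eta)A(d_i)$, $i=1,2$, be as in (iii), and put $d=(d_1+d_2)/2$. If $\omega(d_1)+\omega(d_2)\le2\omega(d)/q$, then concavity and (10) would place the midpoint of $x_1,x_2$ in $d+\frac14A(d)$. Hence $\omega(d_1)+\omega(d_2)>\frac85\omega(d)$. On the other hand $M(d_i)\subset2M(d)$, so $\omega(d_i)\le\sqrt2\,\omega(d)$. It follows that $\omega(d_i)>\omega(d)/6$ for both $i$.

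If a symmetric convex body occupies a fraction $\kappa$ of the volume of a larger one, it contains $\kappa/n$ times the larger one. Indeed, a central slab of relative width $\lambda$ contains at most a fraction $n\lambda$ of the volume. Therefore $M(d_i)$, and by (9) also $M(x_i)$, contains a constant multiple of $M(d)$. Finally $d_1-d_2\in2M(d)$, so that $x_1-x_2\in4M(d)$. This proves (iii). □

The cuts are generated as follows.

**ALGORITHM.** Set $S=2Q$ and $\gamma=5$.

a) If all vertices of $S$ lie in $U_\gamma(\frac14+\eta)$, go to c). Otherwise take a vertex $x$ outside this set.

b) Choose a hyperplane separating $U_\gamma(\frac14)$ from $x+\frac\eta4M_\gamma(x)$. Intersect $S$ with the closed halfspace containing $U_\gamma(\frac14)$, and return to a).

c) If $\gamma=\varepsilon$, stop. Otherwise replace $\gamma$ by $\max\{\varepsilon,(1-\eta)\gamma\}$ and return to a).

*Proof of Theorem 5.1.* A *stage* is the part of the run with one value of $\gamma$. There are $O(L^2)$ stages. We call the vertex $x$ in step b) the *site* of the cut.

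Initially $U_5(\frac14)\subset2Q$. Since $C_5\supset4Q$, all points of $2Q$ are near one another during the first stage. Throughout every later stage,
$$U_\gamma(\tfrac14)\subset S\subset U_\gamma(\tfrac14+2\eta).\tag{11}$$
This follows from the test in a), Lemma 5.2 (ii), and the inequality $\frac14+\eta\le(1-\eta)(\frac14+2\eta)$.

*Step b) is possible.* Suppose some point $y\in d+\frac14A(d)$ belonged to $x+\frac\eta4M(x)$. By (9),
$$(1-\tfrac\eta4)M(x)\subset M(y)\subset\tfrac54M(d)\subset\tfrac52A(d).$$
Then $x-y\in\eta A(d)$, so $x\in U_\gamma(\frac14+\eta)$, contrary to its choice. Thus the two convex sets are disjoint and can be separated.

*Each cut is local.* Let $y\in S$ lie on the hyperplane of a cut with site $x$. The midpoint of $x$ and $y$ is strictly cut off, so it lies outside $U_\gamma(\frac14)$. By (11) and Lemma 5.2 (iii), $y$ is near $x$ for the value of $\gamma$ at which the cut is made. In the first stage this holds trivially.

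*Number of cuts.* After a cut with site $x$, no later site lies in the interior of $x+\frac\eta4M(x)$. So the sites of one stage which are near a given point $p$ are $\Omega(\eta)$-separated in the norm with unit ball $M(p)$. They lie in a ball of radius $O(1)$ in that norm. By comparison of volumes,

(∗) in each stage, $O(L^n)$ sites are near any given point.

By (11) and (9), every site is near a point of $D$. Lemma 5.1 and (∗) now give $O(\tau L^{2n})$ cuts per stage. The algorithm therefore stops after $O(\tau L^{2n+2})$ cuts, with $D\subset S\subset U_\varepsilon(\frac14+\eta)\subset C_\varepsilon$.

*Number of bases.* Consider a cut with site $x$. Suppose the hyperplane of an earlier cut, with site $x'$ and parameter $\gamma'\ge\gamma$, meets the new facet at a point $y$. Then $y$ is near $x'$ for $\gamma'$. It is also near $x$ for $\gamma$, hence for $\gamma'$. So $x'$ is near $x$ for $\gamma'$.

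Applying (∗) to each stage shows that $O(L^{n+2})$ earlier hyperplanes, including the $2n$ initial ones, meet the new facet. Every new basis consists of the new hyperplane and $n-1$ of these. Each cut thus creates $O(L^{(n+2)(n-1)})$ bases. Multiplying by the number of cuts gives $O(\tau L^{n^2+3n})$. □

*Remark 5.1.* The theorem has a purely geometric form. Let $D\subset Q$ and $C$ be convex bodies with $D+\varepsilon Q\subset C$, and suppose that $D$ is covered by $\tau$ simplices contained in $C$. Then some *convex* polytope between $D$ and $C$ has size $O(\tau L^{n^2+3n})$. To see this, let $f$ be the minimum of $\varepsilon$ and the signed $\ell_\infty$-distance to the boundary of $C$, taken positive inside. Theorem 3.1 shows that, when $n$ varies, the factor multiplying $\tau$ must be at least exponential in $n$, already for inverse polynomial $\varepsilon$.
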